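# The effective number of observations in least-square regression is linear under Ibragimov's mixing condition

Claude

*Autonomous unpublished manuscript*

**Keywords:** Least-square regression; Mixing sequence; Effective number of observations; Generalization; Learning theory

## Abstract

The standard way to transfer an arbitrary learning algorithm from independent to dependent data is to discard observations until the rest are nearly independent. Under slow mixing almost the whole sample is lost. We show that this loss can be avoided. Consider stationary sequences whose coefficients satisfy $\rho(d)+\sqrt{\beta(d)}\le\omega(d)$, where $\omega$ is known, positive and nonincreasing, and $\sum_j\omega(2^j)<\infty$. This covers $\phi$-mixing sequences under Ibragimov's condition $\sum_j\phi(2^j)^{1/2}<\infty$. Every algorithm for bounded least-square regression that uses $k$ independent samples can be converted into one that uses $O(k)$ dependent samples and has, at any fixed confidence, at most twice the original expected excess error. Analogous results hold for bounded statistics and for tests. Neither the Markov property nor a capacity condition is needed. If the series in $\omega$ diverges, no constant multiple of $k$ suffices. The conversion is not computationally efficient.

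## 1. Introduction

Generalization bounds for dependent data usually replace the sample size $m$ by a smaller "effective number of observations" (see [2–4]). Zou, Li and Xu [1] studied least-square regularized regression with uniformly ergodic Markov chain samples. They stressed that their concentration inequality involves $m$ itself, unlike its counterparts for $\alpha$-mixing sequences [1, Remark 3]. This raises a question that concerns the data rather than one algorithm. For which processes are $m$ observations worth a constant multiple of $m$ independent and identically distributed (i.i.d.) observations, in every regression problem?

The general method in the literature is blocking [2,5]. One keeps $k$ equally spaced observations and couples them with an i.i.d. sample, which requires $k\beta(m/k)$ to be small. Sharper results use the structure of a particular problem. Bresler et al. [6] determined the cost of Markov dependence in linear regression up to logarithmic factors. Ziemann et al. [7] removed the loss from the leading term for the square loss, under moment conditions on the hypothesis class. Deb and Mukherjee [8] obtained i.i.d. rates under joint conditions on mixing and bracketing entropy. Yoshihara [9] treated U-statistics of fixed order, and Pananjady et al. [10] treated the missing mass. The following examples show what blocking can cost.

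**Example 1.** Consider a sequence with distant repeats, such as a text or a genome. With probability $1/2$, $Z_t$ is drawn afresh from $\pi$. Otherwise it is a copy of $Z_{t-D_t}$, modified by a kernel that preserves $\pi$. The lags $D_t\ge1$ are i.i.d., with a finite moment of order $1+a$, $a>0$. The total lag $L$ back to a fresh draw has the same finite moment, so $\phi(d)\le\sum_{u\ge d}\mathrm{Prob}\{L\ge u\}=O(d^{-a})$. With this bound, blocking retains about $m^{a/(1+a)}$ observations.

**Example 2.** The entropy of a distribution on $N$ symbols can be estimated to fixed accuracy from $O(N/\ln N)$ i.i.d. samples [11]. Blocking destroys this sublinear bound even under exponential mixing.

In this paper we construct a conversion that applies to arbitrary regression algorithms and loses only a constant factor. At fixed confidence, the effective numbers of observations have the following orders.

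| Bound on $\phi(d)$ | Blocking | This paper |
|---|---|---|
| $e^{-d}$ | $m/\ln m$ | $m$ |
| $d^{-a}$, $a>0$ | $m^{a/(1+a)}$ | $m$ |
| $(\ln d)^{-a}$, $a>2$ | $(\ln m)^a$ | $m$ |

We also determine exactly which bounds on $\rho+\sqrt\beta$ permit a linear effective number.

Section 2 introduces the notation and the estimator. Section 3 states the main results, Section 4 proves them, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Stochastic input process

For random elements $X,X'$, let $\rho(X,X')$ be the supremum of the correlations between square integrable functions of $X$ and of $X'$. Let $\beta(X,X')$ be the total variation distance between their joint law and the product of their laws. Put
$$\phi(X,X')=\sup_{A,A'}\big|\mathrm{Prob}\{X'\in A'\mid X\in A\}-\mathrm{Prob}\{X'\in A'\}\big|.$$

Let $\{Z_t\}_{t\in\mathbb Z}$ be a stationary sequence in a standard Borel space $\mathcal Z$, with marginal law $\pi$. We write $\rho(d),\beta(d),\phi(d)$ for the coefficients between $\{Z_t\}_{t\le0}$ and $\{Z_t\}_{t\ge d}$. Recall that $\beta\le\phi$ and $\rho\le2\sqrt\phi$ (see [12]).

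**Definition 1.** An *envelope* is a positive nonincreasing function $\omega$ on the positive integers. The class $\mathcal M(\omega)$ consists of the stationary sequences with
$$\rho(d)+\sqrt{\beta(d)}\le\omega(d),\qquad d\ge1.$$
We call $\omega$ *summable* if $\sum_{j\ge0}\omega(2^j)<\infty$. In that case $\tau$ denotes the least positive integer with $\sum_{j\ge0}\omega(2^j\tau)\le2^{-25}$.

**Remark 1.** The condition $\sum_j\rho(2^j)<\infty$ comes from Ibragimov's central limit theorem [13]. Its usual form for $\phi$-mixing sequences is $\sum_j\phi(2^j)^{1/2}<\infty$.

### 2.2. Regression algorithms

For a bounded measurable $F:\mathcal Z^k\to\mathbb R$, let $T(\pi)$ and $\sigma^2(\pi)$ be its mean and variance under $\pi^{\otimes k}$.

In regression, $\mathcal Z=\mathcal X\times[-M,M]$, $\mathcal E(f)=\int(f(x)-y)^2d\pi$ and $f^*(x)=\mathrm E(y\mid x)$. Then $\mathcal E(f)-\mathcal E(f^*)=\|f-f^*\|^2$, where the norm is that of $L^2$ of the input distribution. An *algorithm* is a jointly measurable rule $\mathcal A$ that assigns a function $f_{\mathbf z}:\mathcal X\to[-M,M]$ to each $\mathbf z\in\mathcal Z^k$. Its i.i.d. risk is
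$$\mathcal R_k(\mathcal A,\pi)=\mathrm E_{\mathbf z\sim\pi^{\otimes k}}\big[\mathcal E(f_{\mathbf z})-\mathcal E(f^*)\big].$$

### 2.3. The basic estimator

Fix $F$, observations $Y_1,\dots,Y_n$ with $n\ge2k$ a power of two, and positive numbers $t_l$ with $\sum_{l\ge1}t_l\le2^{-24}$. For $S\subset\{1,\dots,n\}$ with $|S|\ge k$, let $U(S)$ be the average of $F(Y_{i_1},\dots,Y_{i_k})$ over all distinct $i_1,\dots,i_k\in S$.

The dyadic intervals of $\{1,\dots,n\}$ form a binary tree. An internal node $w$ with $|w|=2^l$ has level $l$ and children $w',w''$. We put $t_w=t_l$ and $Y_w=(Y_i)_{i\in w}$. For a set $B$ of internal nodes, define polynomials in $u_1,\dots,u_n$ by $P_{\{i\}}=u_i$ and
$$P_w=\begin{cases}P_{w'}P_{w''},&w\notin B,\\ P_{w'}+P_{w''}-1,&w\in B.\end{cases}\tag{1}$$
Write the polynomial at the root as $\sum_S\mu_B(S)\prod_{i\in S}u_i$. Setting all $u_i=1$ gives $\sum_S\mu_B(S)=1$. Define
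$$W(B)=\sum_{w\in B}\frac{|w|}{t_w},\qquad V(B)=\sum_S\mu_B(S)U(S).$$
If $W(B)\le n$, the nodes of $B$ cover at most $n/2$ leaves. Every $S$ with $\mu_B(S)\ne0$ contains all uncovered leaves, so $V(B)$ is well defined. Call $B$ *admissible* if $W(B)\le n/2$. The basic estimator is
$$\Psi=\min_{B\text{ admissible}}\ \max_{B'\text{ admissible}}V(B\cup B').\tag{2}$$

The set $B$ is a guess of the nodes whose two halves are dependent. At such a node, (1) removes only the interaction $(P_{w'}-1)(P_{w''}-1)$. Both halves are still used, but $F$ is never evaluated on points from both at once.

## 3. Main results

Throughout, $C=2^{46}$. We have not optimized the constants.

**Theorem 1.** *Let $\omega$ be summable, $0<\delta<1$ and $\ell=1/\delta$. Let $F:\mathcal Z^k\to\mathbb R$ be bounded and measurable, and let $m\ge C\tau k\ell$. There is an estimator $\widehat T(Z_1,\dots,Z_m)$, constructed from $F,\omega,\delta$, such that for every sequence in $\mathcal M(\omega)$, with confidence $1-\delta$,*
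$$|\widehat T-T(\pi)|\le\sigma(\pi)\sqrt{\frac{C\tau k\ell}{m}}.$$
*For the sequences that also satisfy $\phi(\tau)\le1/16$, the statement holds with $\ell=\ln(2/\delta)$.*

**Remark 2.** For i.i.d. data, the U-statistic of $F$ has variance at most $k\sigma^2/m$ [14]. Theorem 1 recovers this order even when $k$ is proportional to $m$. The bound does not involve $\|F\|_\infty$, and the joint laws of the observations may be singular with respect to the product laws.

**Theorem 2.** *Let $\omega,\delta,\ell,k,m$ be as in either case of Theorem 1. For every algorithm $\mathcal A$ on $k$ samples there is an estimator $\widehat f$, based on $Z_1,\dots,Z_m$, such that for every sequence covered by that case, with confidence $1-\delta$,*
$$\mathcal E(\widehat f)-\mathcal E(f^*)\le\Big(1+\frac{C\tau k\ell}{m}\Big)\mathcal R_k(\mathcal A,\pi).$$

Taking $\omega=3\bar\phi^{1/2}$ gives the result in the title.

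**Corollary 1.** *Let $\bar\phi$ be positive and nonincreasing, with $\sum_j\bar\phi(2^j)^{1/2}<\infty$. There is a constant $C'$, depending only on $\bar\phi$, such that for $m\ge C'k\ln(2/\delta)$ the estimator of Theorem 2 satisfies*
$$\mathcal E(\widehat f)-\mathcal E(f^*)\le2\mathcal R_k(\mathcal A,\pi)$$
*with confidence $1-\delta$, for every stationary sequence with $\phi\le\bar\phi$.*

**Remark 3.** (i) A stationary uniformly ergodic Markov chain with mixing time $t_{\rm mix}$ has $\phi(d)\le2^{-\lfloor d/t_{\rm mix}\rfloor}$. Thus $\tau\le60\,t_{\rm mix}$ in the setting of [1].

(ii) Suppose that $f^*$ lies in a reproducing kernel Hilbert space with polynomial complexity exponent $s<2$, in the sense of [1]. The clipped least-square regularized algorithm then has i.i.d. risk $O(k^{-2/(2+s)})$ [15]. Corollary 1 gives the rate $(\ln(2/\delta)/m)^{2/(2+s)}$ under logarithmic mixing. The exponent obtained in [1] for Markov chains is four times smaller. Our rate is for the converted estimator, not for the regularized algorithm run on the whole sample.

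The next theorem shows that summability cannot be weakened.

**Theorem 3.** *Let $\omega$ be an envelope that is not summable, let $\bar\beta$ be any positive sequence, and let $K$ be a positive integer. There are an integer $k$ and two sequences in $\mathcal M(\omega)$, with $\beta\le\bar\beta$ and marginals $\pi_+,\pi_-$ on $\{0,1\}\times[-1,1]$, such that:*

*(i) From $k$ i.i.d. samples, the sign can be identified with error probability at most $1/3$, and some algorithm has the same risk $\mathcal R>0$ under both marginals.*

*(ii) From $Kk$ observations of the sequences, every test errs with probability at least $2/5$ for one of the signs. Every estimator has excess error at least $3K\mathcal R$ with probability at least $2/5$ for one of the signs.*

Let $m_\omega(k)$ be the least $m$ with the following property. Whenever two families of distributions can be distinguished from $k$ i.i.d. samples with error probabilities at most $1/3$, they can be so distinguished from $m$ observations, uniformly over the sequences in $\mathcal M(\omega)$ with marginals in these families.

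**Theorem 4.** *(i) $m_\omega(k)=O(k)$ if and only if $\omega$ is summable.*

*(ii) If $\omega(d)\to0$, however slowly, then $m_\omega(k)=O(k^{1+\varepsilon})$ for every $\varepsilon>0$.*

**Remark 4.** By Theorem 3, no positive bound on $\beta(d)$ alone, and hence none on $\alpha(d)$, gives a linear effective number for all problems. The contrast drawn in [1, Remark 3] is therefore intrinsic. A bound on $\rho$ alone is not sufficient either.

**Proposition 1.** *For every $m$ and every prime $q\ge5$, there is a testing problem that can be solved with errors at most $1/3$ from two i.i.d. samples, but not from $m$ observations of certain stationary sequences with $\rho(d)\le q^{-d}$.*

## 4. Proof of main results

Several tools below are borrowed. We use Hoeffding's decomposition [14], maximal coupling as in [5], the dyadic variance recursion of [13], Cantor-type spacing as in [16], and medians of repeated estimates [17]. The comparison of two guesses through their union is in the spirit of the resilience argument of [18]. The main new ingredient is the following lemma.

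**Lemma 1.** *In the setting of Section 2.3, let $n\ge2^{30}k$. Suppose that every $Y_i$ has law $\pi$ and that*
$$\rho(Y_{w'},Y_{w''})+\sqrt{\beta(Y_{w'},Y_{w''})}\le t_w$$
*for every internal node $w$. On an extension of the probability space there is an event $G$, not depending on $F$, such that $\mathrm{Prob}(G)\ge1-2^{-23}$ and*
$$\mathrm E\big[\mathbf 1_G(\Psi-T(\pi))^2\big]\le2^{30}\,\frac kn\,\sigma^2(\pi).$$

**Proof.** The argument has five steps.

*Step 1: Broken nodes.* Let $\nu_w$ be the law of $(Y_{w'},Y_{w''})$ and $\tilde\nu_w$ the product of its two marginals. Give each internal node an independent uniform mark in $[0,1]$. Call $w$ *broken* if its mark exceeds the density $d(\nu_w\wedge\tilde\nu_w)/d\nu_w$ at $Y_w$. Let $B^*$ be the set of broken nodes.

Since $\mathrm{Prob}\{w\in B^*\}\le t_w^2$, we have $\mathrm EW(B^*)\le n\sum_lt_l$. Hence the event $G=\{B^*\text{ is admissible}\}$ has the stated probability. On $G$, definition (2) gives
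$$\min_BV(B^*\cup B)\le\Psi\le\max_BV(B^*\cup B),$$
with $B$ ranging over admissible sets. Therefore, on $G$,
$$|\Psi-T(\pi)|\le\max\{|V(B)-T(\pi)|:\ B\supset B^*,\ W(B)\le n\}.\tag{3}$$

Let $\widehat Y_w$ consist of $Y_w$ and the marks of the nodes contained in $w$. We need two facts.

(a) Restricted to $\{w\notin B^*\}$, the law of $(\widehat Y_{w'},\widehat Y_{w''})$ is dominated by the product of the laws of $\widehat Y_{w'}$ and $\widehat Y_{w''}$. The missing mass is at most $t_w^2$. This is immediate from the construction.

(b) If $f_z$ is a square integrable function of $\widehat Y_z$ for each node $z$ of a fixed level, then
$$\mathrm{Var}\Big(\sum_zf_z\Big)\le2\sum_z\mathrm{Var}(f_z).\tag{4}$$
Indeed, integrating out the marks shows that $\rho(\widehat Y_{w'},\widehat Y_{w''})\le t_w$. Joining two children therefore costs a factor of at most $1+t_w$, and $\prod_l(1+t_l)\le2$.

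*Step 2: A calculus for maxima over $B$.* A *canonical family* on $w$ is a family $g=(g_A)_{A\subset w}$ of bounded measurable functions $g_A:\mathcal Z^A\to\mathbb R$, each of which has $\pi$-integral zero in each variable for all values of the others. Here $g_\emptyset$ is any constant, and $\|g_A\|$ denotes the norm in $L^2(\pi^{\otimes A})$.

A *probe* on $w$ is a polynomial $X=\sum_{A\subset w}x_A\prod_{i\in A}\xi_i$ in formal variables $\xi_i$, whose coefficients are bounded measurable functions of $\widehat Y_w$. It acts on canonical families by
$$X[g]=\sum_Ax_A\,g_A(Y_A).$$
A probe on $w$ is also a probe on every ancestor of $w$.

A nonnegative functional $N(g)$ has *weight* at most $s$ if there are constants $b_A\ge0$ with
$$\sum_Ab_A\le s^2,\qquad N(g)^2\le\sum_Ab_A\|g_A\|^2\quad\text{for all }g.$$
Weights are subadditive, because $(N+N')^2\le(s+s')(N^2/s+N'^2/s')$. The weight of a finite list of probes $(X_\alpha)$ is that of $(\sum_\alpha\mathrm EX_\alpha[g]^2)^{1/2}$.

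Suppose that lists $(X_\alpha)$ on $w'$ and $(X'_\gamma)$ on $w''$ have weights at most $s$ and $s'$, with constants $b_A$ and $b'_{A'}$. Let $\widetilde{\mathrm E}$ denote expectation when $\widehat Y_{w'}$ and $\widehat Y_{w''}$ are made independent. Then
$$\sum_{\alpha,\gamma}\widetilde{\mathrm E}\,(X_\alpha X'_\gamma)[g]^2\le\sum_{A\subset w',\,A'\subset w''}b_Ab'_{A'}\|g_{A\cup A'}\|^2.\tag{5}$$
To see this, fix $\gamma$ and $\widehat Y_{w''}$, and apply the first weight bound to the canonical family $A\mapsto\sum_{A'}x'_{\gamma,A'}\,g_{A\cup A'}(\cdot,Y_{A'})$. Then, for each $A$ and $v\in\mathcal Z^A$, apply the second bound to $A'\mapsto g_{A\cup A'}(v,\cdot)$, and integrate over $v$. By (a) and (5), the list $(\mathbf 1_{\{w\notin B^*\}}X_\alpha X'_\gamma)$ has weight at most $ss'$ under the true law.

Now let $X(B)$ be probes indexed by the sets $B$, and let $s(B)$ be a deterministic nonnegative function. We say that $X$ has *size* $s$ if
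$$X(B)=\sum_\alpha c_\alpha(B)X_\alpha\quad\text{whenever }B\supset B^*,$$
where the $c_\alpha(B)$ are deterministic, $\sum_\alpha c_\alpha(B)^2\le s(B)$, and $(X_\alpha)$ is a list, not depending on $B$, of weight at most $\sqrt{s(\emptyset)}$. Any larger function is then also a size. The following rules hold.

- **(R1)** A probe of weight at most $s$ that does not depend on $B$ has size $s$.
- **(R2)** If $X,X'$ have sizes $s,s'$, then $X\pm X'$ has size $s+s'$.
- **(R3)** If $X$ on $w'$ and $X'$ on $w''$ have sizes $s,s'$, then $\mathbf 1_{\{w\notin B\}}XX'$ has size $ss'$.
- **(R4)** If $X$ has size $s$ and $t>0$, then $\mathbf 1_{\{w\in B\}}X$ has size $(t+\mathbf 1_{\{w\in B\}}/t)s$.

For (R1), write $X=\sqrt s\,(X/\sqrt s)$. For (R2), concatenate the lists. For (R3), use the list following (5), noting that $w\notin B$ implies $w\notin B^*$. For (R4), multiply the probes by $\sqrt t$ and the coefficients by $\mathbf 1_{\{w\in B\}}/\sqrt t$.

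*Step 3: Small nodes.* Fix $1\le j\le k$ and $0<a\le1$, and put $\eta=2^{-10}$. Let $r$ be the largest power of two not exceeding $\max\{1,\min(n/j,\eta/a)\}$, and put $\zeta=\eta/\sqrt r$. Then
$$ar\le1,\qquad r\le n/j,\qquad n\zeta^2\le2\eta^2j+2\eta an.\tag{6}$$
Substitute $u_i=1-a+\zeta\xi_i$ in (1), so that each $P_w(B)$ becomes a probe. Let $W_w(B)$ be the part of $W(B)$ that comes from nodes contained in $w$. For $|w|\le r$, define $R_w$ and $H_w$ by
$$P_w=1+\Lambda_w+R_w,\qquad R_w=Q_w+H_w,$$
where
$$\Lambda_w=\sum_{i\in w}(u_i-1),\qquad Q_w=\sum_{z\subset w\text{ internal}}\mathbf 1_{\{z\notin B\}}\Lambda_{z'}\Lambda_{z''}.$$
We claim that
$$R_w\text{ has size }e^{2q_w}-1,\qquad\text{where }q_w=9\zeta^2\big(|w|+W_w(B)\big).\tag{7}$$

For a leaf, $R_w=0$. We may therefore assume $r\ge2$, in which case $ar\le\eta$ and $a^2r\le\zeta^2$. By (4), $\Lambda_w$ has weight at most
$$\big(a^2|w|^2+2\zeta^2|w|\big)^{1/2}\le\zeta\sqrt{3|w|}.$$

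We first treat $Q_w$. Put
$$X_z=\mathbf 1_{\{z\notin B^*\}}\Lambda_{z'}\Lambda_{z''},\qquad N_z(g)=\big(\widetilde{\mathrm E}\,(\Lambda_{z'}\Lambda_{z''})[g]^2\big)^{1/2}.$$
By (5) and (a), both have weight at most $\frac32\zeta^2|z|$. Since $g$ is canonical, $\widetilde{\mathrm E}\,(\Lambda_{z'}\Lambda_{z''})[g]=a^2|z|^2g_\emptyset/4$. Applying the Cauchy–Schwarz inequality to the missing mass in (a), we get
$$|\mathrm EX_z[g]|\le\tfrac14a^2|z|^2|g_\emptyset|+t_zN_z(g).$$
Consider the sum of $X_z$ over the nodes $z\subset w$ of level $l$. Bounding its standard deviation by (4) and its mean by the last inequality, we find that it has weight at most
$$\tfrac32\zeta^2|w|\Big(\sqrt{2^{l+1}/|w|}+t_l\Big)+\tfrac14a^2|w|2^l.$$
Summing over $l$ shows that $\sum_{z\subset w}X_z$ has weight at most $8\zeta^2|w|$. When $B\supset B^*$,
$$Q_w=\sum_{z\subset w}X_z-\sum_{z\subset w}\mathbf 1_{\{z\in B\}}X_z.$$
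By (R4) with $t=t_z$, the second sum has size $\frac32\zeta^2(|w|\sum_lt_l+W_w(B))$. Hence $Q_w$ has size $q_w$.

We next treat $H_w$. By (1),
$$H_w=H_{w'}+H_{w''}+\mathbf 1_{\{w\notin B\}}\big(\Lambda_{w'}R_{w''}+R_{w'}\Lambda_{w''}+R_{w'}R_{w''}\big).$$
Put $\lambda_w=\zeta\sqrt{3|w|/2}$. By the rules, $H_w$ and $R_w$ have sizes $h_w$ and $p_w=q_w+h_w$, where $h_w=0$ at the leaves and
$$h_w=h_{w'}+h_{w''}+\lambda_w(p_{w'}+p_{w''})+p_{w'}p_{w''}.$$
Write $\Pi=(1+p_{w'})(1+p_{w''})$ and $\Delta=q_w-q_{w'}-q_{w''}\ge0$. Since $p_{w'}+p_{w''}\le\Pi-1\le\Pi\ln\Pi$,
$$1+p_w=\Pi+\lambda_w(p_{w'}+p_{w''})+\Delta\le\Pi^{1+\lambda_w}e^{\Delta}.$$
The numbers $\lambda_w$, taken once for each level with $|w|\le r$, sum to at most $5\eta$. Induction now gives $\ln(1+p_w)\le e^{5\eta}q_w\le2q_w$, which proves (7).

Finally, let $|w|=r$, with $r=1$ allowed. By (4) and $ar\le1$, the probe $1+\Lambda_w$ has weight at most
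$$\big((1-ar)^2+2\eta^2\big)^{1/2}\le e^{-ar/2+\eta^2}.$$
Add the size in (7), and use $e^{ar/2}\le2$ and $1+2(e^{2q}-1)\le e^{4q}$. It follows that $P_w$ has size
$$s_w=\exp\big\{-ar/2+37\zeta^2(r+W_w(B))\big\}.\tag{8}$$

*Step 4: Large nodes.* For $|w|>r$, define recursively
$$s_w=s_{w'}s_{w''}\exp\big\{\eta^2+\mathbf 1_{\{w\in B\}}\zeta^2|w|/t_w\big\}.$$
We show by induction that $P_w$ has size $s_w$. Put $v=|w|/r\ge2$. Both $s_{w'}$ and $s_{w''}$ are at least $e^{-v/4}$, so
$$s_{w'}+s_{w''}+1\le3e^{v/2}s_{w'}s_{w''}.$$
Apply (R3) to the first case of (1), and (R4) with $t=\eta^2e^{-v/2}/3$ to the second. This gives $P_w$ the size
$$s_{w'}s_{w''}\big(1+\eta^2+9\eta^{-2}e^v\mathbf 1_{\{w\in B\}}\big)\le s_{w'}s_{w''}\exp\big\{\eta^2+10v\mathbf 1_{\{w\in B\}}\big\}.$$
As $t_w\le\eta^2/10$, we have $10v\le\zeta^2|w|/t_w$, and the induction is complete.

There are fewer than $n/r$ large nodes. By (8), the root polynomial has size
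$$\exp\big\{-an/2+38\zeta^2(n+W(B))\big\}.$$
By (6), this is at most $e^{j-an/3}$ whenever $W(B)\le n$.

*Step 5: Conclusion.* We may assume that $F$ is symmetric, since symmetrization preserves $U(S)$ and does not increase the variance. Write $T=T(\pi)$ and $\sigma=\sigma(\pi)$. Hoeffding's decomposition provides bounded symmetric canonical functions $F_j$ of $j$ variables such that $\sum_j\binom kj\|F_j\|^2=\sigma^2$ and, pointwise,
$$U(S)-T=\sum_{j=1}^k\binom kj\binom{|S|}j^{-1}\sum_{A\subset S,\,|A|=j}F_j(Y_A).$$
Since $\binom sj^{-1}=j\int_0^1a^{j-1}(1-a)^{s-j}da$,
$$V(B)-T=\sum_{j=1}^k\binom kj\,j\int_0^1a^{j-1}\Gamma_{j,a}(B)\,da,\tag{9}$$
where
$$\Gamma_{j,a}(B)=\sum_S\mu_B(S)(1-a)^{|S|-j}\sum_{A\subset S,\,|A|=j}F_j(Y_A).$$

Take $g_A=F_j$ when $|A|=j$, and $g_A=0$ otherwise. The root probe sends this family to $\zeta^j\Gamma_{j,a}(B)$. Let $(X_\alpha)$ be the list provided by Step 4. By the Cauchy–Schwarz inequality, all the sets $B$ in (3) satisfy
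$$\zeta^{2j}\Gamma_{j,a}(B)^2\le e^{j-an/3}\sum_\alpha X_\alpha[g]^2.$$
The last sum does not depend on $B$, and its expectation is at most $e^{j-an/3}\|F_j\|^2$. Using $r\le n/j$, we obtain
$$\Big\|\mathbf 1_G\max_B|\Gamma_{j,a}(B)|\Big\|_2\le\eta^{-j}(n/j)^{j/2}e^{j-an/3}\|F_j\|.$$

Insert this in (3) and (9), and apply Minkowski's inequality. We have
$$\binom kj\|F_j\|\le(ek/j)^{j/2}\sigma,\qquad j\int_0^1a^{j-1}e^{-an/3}da\le(3j/n)^j.$$
Since $3e^{3/2}/\eta\le2^{14}$ and $n\ge2^{30}k$,
$$\|\mathbf 1_G(\Psi-T)\|_2\le\sigma\sum_{j\ge1}\big(2^{14}\sqrt{k/n}\big)^j\le2^{15}\sigma\sqrt{k/n}.\qquad\square$$

**Proof of Theorem 1.** Put $d_l=\tau2^{\lfloor(l-1)/2\rfloor}$ and $t_l=\omega(d_l)$. Then $\sum_lt_l=2\sum_j\omega(2^j\tau)\le2^{-24}$.

Let $I_0=\{1\}$. Obtain $I_l$ from $I_{l-1}$ by appending a translate of $I_{l-1}$ that starts $d_l$ steps after its last point. For $J\ge1$,
$$\max I_J=1+2^J\sum_{l\le J}2^{-l}d_l\le1+\tfrac32\tau2^J\le2\tau2^J.$$

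Let $L$ be the least power of two with $L\ge128\ell$, and let $n$ be the largest power of two with $2\tau nL\le m$. Then $n\ge m/(2^{10}\tau\ell)\ge2^{30}k$. Take $2^J=nL$ and use the observations at the times in $I_J$ as the leaves of a tree. The children of a node of level $l$ are separated by $d_l$ steps. Hence Lemma 1 applies to each of the $L$ subtrees with $n$ leaves, giving estimators $\Psi_1,\dots,\Psi_L$. Let $\widehat T$ be their lower median.

Say that subtree $b$ *fails* if $(\Psi_b-T)^2>2^{34}k\sigma^2/n$. This event depends only on the observations in that subtree. Its probability is at most $2^{-23}+1/16\le1/8$.

By (4), applied to the whole tree, the number of failures has variance at most $L/2$. So the probability of $L/4$ or more failures is at most $32/L$, which is at most $\delta$ when $\ell=1/\delta$.

If $\phi(\tau)\le1/16$, each subtree fails with conditional probability at most $3/16$, given the earlier subtrees. The Azuma–Hoeffding inequality then bounds the same probability by $e^{-L/128}$, which is at most $\delta$ when $\ell=\ln(2/\delta)$.

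When fewer than $L/4$ subtrees fail, $(\widehat T-T)^2\le2^{34}k\sigma^2/n\le C\tau k\ell\sigma^2/m$. $\square$

**Proof of Theorem 2.** For each $x$, apply the preceding construction to $F(\mathbf z)=f_{\mathbf z}(x)$. This gives jointly measurable functions $f_1,\dots,f_L$. Let $\widehat f$ be their pointwise lower median.

Put $\bar f=\mathrm Ef_{\mathbf z}$ and $v=\mathrm E\|f_{\mathbf z}-\bar f\|^2$, with $\mathbf z\sim\pi^{\otimes k}$. Then $\mathcal R_k(\mathcal A,\pi)=\|\bar f-f^*\|^2+v$. The event $G_b$ that Lemma 1 gives for subtree $b$ does not depend on $x$. By Fubini's theorem,
$$\mathrm E\big[\mathbf 1_{G_b}\|f_b-\bar f\|^2\big]\le2^{30}kv/n.$$

Say that $b$ fails if $\|f_b-\bar f\|^2>2^{34}kv/n$. As before, fewer than $L/4$ subtrees fail with confidence $1-\delta$. At each $x$, at least $L/2$ indices satisfy $|f_b(x)-\bar f(x)|\ge|\widehat f(x)-\bar f(x)|$, and at least $L/4$ of these do not fail. Therefore
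$$\|\widehat f-\bar f\|^2\le\frac4L\sum_{b\text{ not failing}}\|f_b-\bar f\|^2\le\theta v,\qquad\theta=\frac{C\tau k\ell}m.$$
Finally, by the Cauchy–Schwarz inequality,
$$\|\widehat f-f^*\|^2\le\big(\|\bar f-f^*\|+\sqrt{\theta v}\big)^2\le(1+\theta)\big(\|\bar f-f^*\|^2+v\big).\qquad\square$$

**Proof of Theorem 3.** We construct a rare input that arrives in large clusters.

*Step 1: One cluster.* Put $r_l=\min\{1/2,\omega(2^l)/1024\}$. Then $N_J=\prod_{l\le J}(1+r_l)\to\infty$. Fix $J$ with $N_J>5K\ln(3K)$, and let $0<\theta\le1/2$.

In a tree with $2^J$ leaves, make the root active with probability $\theta$. An active node of level $l$ *splits*, activating both children, with probability $r_l$. Otherwise it activates one child, chosen uniformly. The cluster is the set of active leaves. Each leaf belongs to it with probability $\theta N_J2^{-J}$.

*Step 2: Its maximal correlation.* Let $f$ be a function of the part of the cluster at positions $\le s$, and let $h$ be a function of the part at positions $\ge s+d$. After subtracting constants, each vanishes when its part is empty.

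Let $w_0\supset w_1\supset\cdots$ be the nodes containing both $s$ and $s+d$, and let $A_i$ be the event that $w_i$ is active. Given $A_i$, the node $w_i$ splits with probability at most $\omega(d)/1024$. Let $f_i$ be $f$ evaluated after deleting all leaves to the right of $w_i'$. Let $h_i$ be $h$ evaluated after deleting all leaves to the left of $w_i''$.

If $fh\ne0$, consider the smallest node containing the last point of the first part and the first point of the second. It is some $w_i$, it splits, and $f=f_i$, $h=h_i$. Hence
$$|fh|\le\sum_i\mathbf 1_{\{w_i\text{ splits}\}}|f_ih_i|.$$

Given that $w_i$ splits, $f_i$ and $h_i$ are independent. The conditional law of $f_i$ is that of $f$ given that $w_i$ activates only its left child. The latter event has probability at least $1/4$ given $A_i$. The same holds for $h_i$ and the right child. Thus
$$\mathrm E|fh|\le\frac{16\,\omega(d)}{1024}\sum_i\mathrm{Prob}(A_i)\,\mathrm E(|f|\mid A_i)\,\mathrm E(|h|\mid A_i).$$

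The events $A_i$ decrease, and $\mathrm{Prob}(A_i)\le4\,\mathrm{Prob}(A_i\setminus A_{i+1})$, where the event after the last is empty. Doob's maximal inequality gives
$$\sum_i\mathrm{Prob}(A_i)\,\mathrm E(|f|\mid A_i)^2\le16\|f\|_2^2,$$
and likewise for $h$. Hence $\mathrm E|fh|\le\frac14\omega(d)\|f\|_2\|h\|_2$. Moreover, $(\mathrm Ef)^2\le\theta\|f\|_2^2$ and $(\mathrm Eh)^2\le\theta\|h\|_2^2$. The maximal correlation between the two parts is therefore at most $\omega(d)/2+2\theta$.

*Step 3: The sequences.* Start an independent translated cluster at every integer time. Let $x_t=1$ if $t$ belongs to some cluster, and $x_t=0$ otherwise. The two sequences are $Z_t=(x_t,\pm x_t)$. They are stationary, and their mixing coefficients vanish for $d\ge2^J$.

By the Csáki–Fischer theorem (see [12]), independent pairs $(X_i,X_i')$ satisfy $\rho((X_i)_i,(X'_i)_i)=\sup_i\rho(X_i,X_i')$. Thus $\rho(d)\le\omega(d)/2+2\theta$. Resampling the at most $2^J$ clusters that can cross a gap shows that $\beta(d)\le2^{J+1}\theta$. For small $\theta$, the sequences therefore lie in $\mathcal M(\omega)$ and satisfy $\beta\le\bar\beta$.

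Put $p=\mathrm{Prob}\{x_t=1\}$ and $k=\lceil\ln(3K)/p\rceil$. Note that $p/\theta\to N_J$ as $\theta\to0$. An i.i.d. sample of size $k$ reveals the sign except with probability $(1-p)^k\le1/(3K)$. The algorithm that outputs $f^*$ when the sign is revealed, and zero otherwise, has risk $\mathcal R=p(1-p)^k\le p/(3K)$. This proves (i).

On the other hand, $x_1=\dots=x_{Kk}=0$ with probability at least $1-(Kk+2^J)\theta$. By the choice of $J$, this exceeds $4/5$ for small $\theta$. On this event the data do not depend on the sign. So, for one of the signs, a test errs with conditional probability at least $1/2$. Likewise, for one of the signs, an estimator has $|\widehat f(1)-f^*(1)|\ge1$, and hence excess error at least $p$, with conditional probability at least $1/2$. This proves (ii). $\square$

**Proof of Theorem 4.** (i) Necessity follows from Theorem 3. For sufficiency, let $F\in[0,1]$ be the rejection probability of the i.i.d. test. Then $T\le1/3$ on one family, $T\ge2/3$ on the other, and $\sigma\le1/2$. With $\delta=1/3$ and $m=30C\tau k$, Theorem 1 gives $|\widehat T-T|<1/6$ with confidence $2/3$. It remains to compare $\widehat T$ with $1/2$.

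(ii) Fix an integer $h>36$, and choose $d$ with $h\omega(d)\le2^{-25}$. An *$i$-block* is a copy of $(Z_d,Z_{2d},\dots,Z_{2^{ih}d})$. Suppose that we have a test with errors at most $1/3$ based on $k_i$ independent $i$-blocks, uniformly over the sequences considered. This holds for $k_0=k$.

Let $n$ be the least power of two with $n\ge\max\{2^{35}k_i,2^h\}$, and take $k_{i+1}=n2^{-h}$ independent $(i+1)$-blocks. By stationarity they split into $n$ identically distributed $i$-blocks. These satisfy the hypothesis of Lemma 1 with $t_l=\omega(d)$ for $l\le h$ and $t_l=2^{-25-l}$ for $l>h$. Comparing $\Psi$ with $1/2$ gives a test with errors at most $2^{-23}+9/32<1/3$.

Since $k_{i+1}\le\max\{1,2^{36-h}k_i\}$, we reach $k_i=1$ at $i=\lceil\log_2k/(h-36)\rceil$. One such block requires at most $d\,2^hk^{h/(h-36)}$ observations. As $h$ is arbitrary, the claim follows. $\square$

**Proof of Proposition 1.** Let $D=m+1$. Let $V_t$ be the stationary random walk on the Grassmann graph, whose vertices are the $D$-dimensional subspaces of $\mathbb F_q^{2D}$. Two subspaces are adjacent when they meet in dimension $D-1$.

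With $[i]=(q^i-1)/(q-1)$, the adjacency eigenvalues are $q^{j+1}[D-j]^2-[j]$ for $0\le j\le D$ [19, Section 9.3]. For $j\ge1$, their absolute values are at most $1/q$ times the degree $q[D]^2$. Hence $\rho(d)\le q^{-d}$.

For an unknown linear functional $\psi$, we observe $Z_t=(V_t,\psi|_{V_t})$. Fix $v\ne0$ and test $\psi(v)=0$ against $\psi(v)=1$. Two independent subspaces span the whole space, and so determine $\psi$, with probability at least $\prod_{i\ge1}(1-q^{-i})\ge3/4$.

In contrast, $V_1+\dots+V_m$ has dimension less than $2D$. By symmetry it contains $v$ with probability at most $1/q$. Draw $\psi$ uniformly under each hypothesis. When the sum does not contain $v$, the data have the same conditional law under both hypotheses. The two error probabilities therefore sum to at least $1-1/q>2/3$. $\square$

## 5. Conclusions

Under a known envelope $\omega$ for $\rho+\sqrt\beta$, the effective number of observations is linear for all testing problems and all bounded least-square regression problems exactly when $\sum_j\omega(2^j)<\infty$. The absence of a loss in sample size, noticed in [1] for one inequality and for Markov chains, thus extends to arbitrary regression algorithms, after conversion, under logarithmic uniform mixing.

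Three questions remain open. The first is whether the estimator (2), which involves exponentially many subsamples, has an efficient substitute. The second concerns the weakest sufficient conditions on $\beta$ and on $\phi$, since Theorem 3 proves sharpness only of the condition on $\rho$. The third is whether a similar conversion exists for general losses, where the excess error is not a squared distance.

## References

[1] B. Zou, L. Li, Z. Xu, Generalization performance of least-square regularized regression algorithm with Markov chain samples, J. Math. Anal. Appl. 388 (2012) 333–343.

[2] B. Yu, Rates of convergence for empirical processes of stationary mixing sequences, Ann. Probab. 22 (1994) 94–116.

[3] D.S. Modha, E. Masry, Minimum complexity regression estimation with weakly dependent observations, IEEE Trans. Inform. Theory 42 (1996) 2133–2145.

[4] I. Steinwart, A. Christmann, Fast learning from non-i.i.d. observations, Adv. Neural Inf. Process. Syst. 22 (2009) 1768–1776.

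[5] H.C.P. Berbee, Random Walks with Stationary Increments and Renewal Theory, Mathematisch Centrum, Amsterdam, 1979.

[6] G. Bresler, P. Jain, D. Nagaraj, P. Netrapalli, X. Wu, Least squares regression with Markovian data: Fundamental limits and algorithms, arXiv:2006.08916.

[7] I. Ziemann, S. Tu, G.J. Pappas, N. Matni, Sharp rates in dependent learning theory: Avoiding sample size deflation for the square loss, in: ICML, 2024.

[8] N. Deb, D. Mukherjee, Trade-off between dependence and complexity for nonparametric learning: An empirical process approach, arXiv:2401.08978.

[9] K. Yoshihara, Limiting behavior of U-statistics for stationary, absolutely regular processes, Z. Wahrsch. Verw. Gebiete 35 (1976) 237–252.

[10] A. Pananjady, V. Muthukumar, A. Thangaraj, Just Wing it: Near-optimal estimation of missing mass in a Markovian sequence, arXiv:2404.05819.

[11] Y. Wu, P. Yang, Minimax rates of entropy estimation on large alphabets via best polynomial approximation, IEEE Trans. Inform. Theory 62 (2016) 3702–3720.

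[12] R.C. Bradley, Basic properties of strong mixing conditions. A survey and some open questions, Probab. Surv. 2 (2005) 107–144.

[13] I.A. Ibragimov, A note on the central limit theorem for dependent random variables, Theory Probab. Appl. 20 (1975) 135–141.

[14] W. Hoeffding, A class of statistics with asymptotically normal distribution, Ann. Math. Statist. 19 (1948) 293–325.

[15] I. Steinwart, D. Hush, C. Scovel, Optimal rates for regularized least squares regression, in: COLT, 2009.

[16] F. Merlevède, M. Peligrad, E. Rio, Bernstein inequality and moderate deviations under strong mixing conditions, in: High Dimensional Probability V, IMS, 2009, pp. 273–292.

[17] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[18] J. Steinhardt, M. Charikar, G. Valiant, Resilience: A criterion for learning in the presence of arbitrary outliers, in: ITCS, 2018.

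[19] A.E. Brouwer, A.M. Cohen, A. Neumaier, Distance-Regular Graphs, Springer, Berlin, 1989.
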